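\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\Ex}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\argmin}{\mathop{\mathrm{arg\,min}}}
\newcommand{\diag}{\mathop{\mathrm{diag}}\nolimits}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\adj}{\mathop{\mathrm{adj}}\nolimits}
\newcommand{\Var}{\mathop{\mathrm{Var}}\nolimits}

\begin{document}

\title{A Partial Newton Algorithm with a Universal Rate for\\
$M$-Estimation of Multivariate Scatter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fixed-point and partial Newton algorithms for $M$-estimators of scatter converge from every starting point, but they can be arbitrarily slow. We modify the partial Newton step by building its search space from $2q-1$ randomly drawn observations, where $q$ is the dimension. For $n$ observations an iteration still takes $O(nq^2)$ operations. The optimality gap now decays with an asymptotic factor of at most $4/5$ per iteration, for every dimension and all admissible loss functions and distributions. We also prove a non-asymptotic bound, which yields an improved running time for Tyler's estimator and Forster transforms at high accuracy.
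\end{abstract}

\section{Introduction}
\label{sec:introduction}

An $M$-estimator of scatter minimizes a geodesically convex functional of a positive definite $q\times q$ matrix. For $n$ observations, one step of the classical fixed-point algorithm (FP) of Tyler~\cite{Tyler} and Kent and Tyler~\cite{KT} costs $O(nq^2)$ operations, whereas forming and solving the full Newton system costs $O(nq^4+q^6)$. D\"umbgen, Nordhausen and Schuhmacher~\cite{DNS} proposed a partial Newton algorithm (PN) whose steps have the same order of cost as those of FP. Their main result, Theorem~8, says that FP and PN converge from any starting point. It gives no rate. D\"umbgen and Tyler~\cite{DT} extended the method and its convergence to more general functionals.

Rates have since been studied mainly for Tyler's estimator. Franks and Moitra~\cite{FM} and Lau and Ramachandran~\cite{LR} prove linear convergence of FP under a spectral gap condition, which elliptical samples satisfy with high probability. Anderson acceleration improves the local rate, which still depends on the spectrum of the linearized iteration; see Garner et al.~\cite{GLZ}. Holmes~\cite{Holmes} describes how FP slows down as the gap closes. Among the algorithms that need no gap, the one of Dadush and Ramachandran~\cite{DR} is strongly polynomial, with a number of iterations growing polynomially in $n$. Closest to our work is the implicit Newton method of Jambulapati, Li and Tian~\cite{JLT}. It sparsifies an $n\times n$ Hessian, at the price of an overhead $(n/\delta)^{o(1)}$ for accuracy $\delta$.

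We show that a randomized version of PN, with iterations of cost $O(nq^2)$, has a rate bounded by an absolute constant. Under exactly the assumptions of \cite{DNS}, it converges from every starting point, and the optimality gap $\Delta(\Sigma_k)$ of its $k$-th iterate satisfies
\[
	\limsup_{k\to\infty} \Delta(\Sigma_k)^{1/k} \ \le \ 4/5
	\quad\text{almost surely} .
\]
For Tyler's estimator and all multivariate $t$ estimators we have in addition
\[
	\Ex \Delta(\Sigma_k) \ \le \ \Bigl( 1 - \frac{1}{7(1+R)} \Bigr)^k \Delta(\Sigma_0)
	\quad\text{for all} \ k ,
\]
where $R$ measures the initial sublevel set on a logarithmic scale. Neither FP nor PN satisfies a bound of the latter form, even for $q=2$. We know of no earlier method with iterations of this cost whose rate is independent of $n$, $q$ and the data.

Several ingredients are borrowed. Combining a simple iteration with a correction in a small space that captures its slow directions is the idea of two-grid methods~\cite{Hackbusch}. Our small space comes from the volume-rescaled sampling of Derezi\'nski et al.~\cite{DWH}. Determinantal sampling of coordinate blocks was used in optimization by Mutn\'y et al.~\cite{MDK} and Rodomanov and Kropotov~\cite{RK}, with rates depending on a spectrum. Restricting a Newton step to a box goes back to Cohen et al.~\cite{CMTV} and Allen-Zhu et al.~\cite{ALOW}. The main new ingredients are Lemma~\ref{lem:frame} and Theorem~\ref{thm:step}.

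Section~\ref{sec:functional} recalls the target functional, and Section~\ref{sec:analysis} studies it on search spaces given by tight frames. Section~\ref{sec:algorithms} contains the algorithm and the main result, Theorem~\ref{thm:main}. Running times are compared in Section~\ref{sec:costs}. All proofs are collected in Section~\ref{sec:proofs}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the corresponding inner product, and $\|\cdot\|_\infty$ for the maximum norm of a vector. The Loewner order is $\preceq$, and $1_m := (1,\ldots,1)^\top \in \R^m$. Throughout, $q \ge 2$, and integrals over $\R^q$ omit the origin.

\section{The target functional}
\label{sec:functional}

Let $Q$ be a probability distribution on $\R^q$. Let $\rho : (0,\infty)\to\R$ be twice continuously differentiable with $\rho' > 0 \ge \rho''$, and put $\psi(s) := s\rho'(s)$. We want to minimize
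\[
	L(\Sigma,Q) \ := \ \int \bigl[ \rho(x^\top\Sigma^{-1}x) - \rho(x^\top x) \bigr] \, Q(dx)
		+ \log\det\Sigma
\]
over symmetric positive definite matrices $\Sigma$. The first two of the following settings are those of \cite{DNS}. The third is needed only for Corollary~\ref{cor:cost}.

\medskip\noindent
\textbf{Setting 0.} Here $\rho(s) = q\log s$, $Q(\{0\})=0$, and $Q(\mathbb{V}) < \dim(\mathbb{V})/q$ for all linear subspaces $\mathbb{V}$ with $1\le\dim(\mathbb{V})<q$.

\smallskip\noindent
\textbf{Setting 1.} Here $\rho \in C^2[0,\infty)$, $\psi'>0$, $q<\psi(\infty)<\infty$, and $Q(\mathbb{V}) < 1 - (q-\dim(\mathbb{V}))/\psi(\infty)$ for all linear subspaces with $0\le\dim(\mathbb{V})<q$.

\smallskip\noindent
\textbf{Setting 2.} Here $\psi'>0$, the support of $Q$ is finite and spans $\R^q$, and $L(\cdot,Q)$ has a minimizer.

\medskip
The standard examples are $\rho_{\nu,q}(s) := (\nu+q)\log(\nu+s)$, giving Tyler's estimator for $\nu=0$ and the $t$ estimators for $\nu>0$. Symmetrized estimators, and joint $t$ estimators of location and scatter with $\nu\ge1$, are covered by suitable choices of $Q$; see \cite[Section~2]{DNS}. For some statements we assume that
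\begin{equation}
\label{eq:S}
	\lambda s\,\psi'(\lambda s) \ \le \ \max(\lambda,1/\lambda)\, s\,\psi'(s)
	\quad\text{for all} \ \lambda,s>0 .
	\tag{S}
\end{equation}
This holds for $\rho(s)=\log(\nu+s)$ with $\nu \ge 0$, where $s\psi'(s)=\nu s/(\nu+s)^2$, for $\rho(s)=s$, and for positive linear combinations of these. In particular it holds for every $\rho_{\nu,q}$.

For nonsingular $B$, let $Q_B$ be the distribution of $B^{-1}X$ with $X\sim Q$, so that
\begin{equation}
\label{eq:equiv}
	L(B\Gamma B^\top,Q) \ = \ L(BB^\top,Q) + L(\Gamma,Q_B) .
\end{equation}
Define $\Psi(Q) := \int \rho'(\|x\|^2)\,xx^\top Q(dx)$, $G(Q) := I_q-\Psi(Q)$ and
\[
	H(A,Q) \ := \ \langle A^2,\Psi(Q)\rangle + \int \rho''(\|x\|^2)(x^\top Ax)^2 \, Q(dx) .
\]
Let $\MM$ be the set of positive definite matrices and $\WW$ the space of symmetric matrices, restricted in Setting~0 to determinant one and trace zero, respectively. We use the following known facts about Settings~0 and~1; see \cite{DPS} and \cite[Sections~2.4 and~3]{DNS}. The sublevel sets of $L(\cdot,Q)$ in $\MM$ are compact, and there is a unique minimizer $\Sigma_*\in\MM$. As $A\to0$,
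\begin{equation}
\label{eq:taylor}
	L(\exp(A),Q_B) \ = \ \langle A,G(Q_B)\rangle + H(A,Q_B)/2 + o(\|A\|^2) .
\end{equation}
Both $\Psi(Q_B)$ and the form $H(\cdot,Q_B)$ on $\WW$ are positive definite and continuous in $B$. In Setting~0 all these objects are unchanged if $\Sigma$ or $B$ is multiplied by a positive scalar. In Setting~2 we let $\Sigma_*$ be any minimizer.

Put $\Delta(\Sigma) := L(\Sigma,Q)-L(\Sigma_*,Q)$ and $w_\Sigma(x) := \rho'(x^\top\Sigma^{-1}x)$. A fixed-point step maps $\Sigma$ to
\[
	\Sigma' \ := \ \int w_\Sigma(x)\,xx^\top \, Q(dx) .
\]
Bounding the concave function $\rho$ by its tangents gives the familiar inequality
\begin{equation}
\label{eq:descent}
	\Delta(\Sigma)-\Delta(\Sigma') \ \ge \ \tr\Psi - q - \log\det\Psi \ \ge \ 0 ,
	\qquad \Psi = \Psi(Q_{\Sigma^{1/2}}) .
\end{equation}
The middle term vanishes only if $\Psi=I_q$. Hence $\Sigma_*'=\Sigma_*$. In Settings~0 and~1 it is known that $\Psi=I_q$ holds only at minimizers.

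Finally, we measure the distance from $\Sigma$ to the solution by
\[
	r(\Sigma) \ := \ 2\sup_{x\ne0}\, \bigl| \log w_{\Sigma_*}(x) - \log w_\Sigma(x) \bigr| ,
\]
where in Setting~0 we replace $\Sigma_*$ with the positive multiple for which this is smallest. Since $\rho'$ is nonincreasing and $\psi$ is nondecreasing, $r(\Sigma) \le 2\max_j|\log\lambda_j|$ with the eigenvalues $\lambda_j$ of $\Sigma_*^{-1}\Sigma$. In Setting~0, $r(\Sigma)=\log(\lambda_{\max}/\lambda_{\min})$.

\section{Analytical properties of $L(\cdot,Q)$ on tight frames}
\label{sec:analysis}

A \emph{tight frame} is a matrix $V=[v_1,\ldots,v_m]\in\R^{q\times m}$ with nonzero columns and $VV^\top=I_q$. For $a\in\R^m$ let
\begin{align*}
	\Gamma(a) \ &:= \ \Bigl( \sum_{j=1}^m e^{-a_j} v_j^{}v_j^\top \Bigr)^{-1} , \\
	\ell(a) = \ell(a,V,Q_B) \
	&:= \ \int \bigl[ \rho(x^\top\Gamma(a)^{-1}x) - \rho(x^\top x) \bigr] \, Q_B(dx)
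		+ \sum_{j=1}^m \|v_j\|^2 a_j .
\end{align*}
For $m=q$ we have $\ell(a)=L(\Gamma(a),Q_B)$. For larger $m$ we get a convex upper bound.

\begin{Lemma}
\label{lem:surrogate}
The function $\ell$ is convex, $\ell(0)=0$, and $L(\Gamma(a),Q_B)\le\ell(a)$ for all $a$. With $s(x) := ((v_j^\top x)^2)_{j=1}^m$ and $\phi := (v_j^\top\Psi(Q_B)v_j^{})_{j=1}^m$, its gradient and Hessian at $0$ are
\[
	g \ = \ (\|v_j\|^2)_{j=1}^m - \phi , \qquad
	\tilde H \ = \ \diag(\phi) + \int \rho''(\|x\|^2)\, s(x)s(x)^\top \, Q_B(dx) .
\]
The matrix $\tilde H$ has nonpositive off-diagonal entries and nonnegative row sums.
\end{Lemma}

\paragraph{A random frame.}
From now on $m := 2q-1$. Given $\Sigma$, factorize the result of the fixed-point step as $\Sigma'=BB^\top$, and define
\[
	\pi(dx) \ := \ q^{-1} w_\Sigma(x)\,\|B^{-1}x\|^2\, Q(dx), \qquad
	z(x) \ := \ \sqrt q\, B^{-1}x/\|B^{-1}x\| .
\]
Then $\pi$ is a probability distribution with $\int zz^\top d\pi=I_q$. For $j=1,\ldots,q$, draw $\xi_j$ with conditional density
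\[
	x \ \mapsto \ \|\Pi_{j-1}z(x)\|^2/(q-j+1)
\]
with respect to $\pi$, where $\Pi_{j-1}$ projects onto the orthogonal complement of $z(\xi_1),\ldots,z(\xi_{j-1})$. Draw $\xi_{q+1},\ldots,\xi_m$ independently from $\pi$. Up to order, this is a volume-rescaled sample \cite{DWH}; the first $q$ draws follow Hough et al.~\cite{HKPV}. Our frame is
\begin{equation}
\label{eq:frame}
	V \ := \ (ZZ^\top)^{-1/2}Z
	\quad\text{with}\quad
	Z \ := \ [z(\xi_1),\ldots,z(\xi_m)] .
\end{equation}
It is essential that the symmetric square root is used here.

\begin{Lemma}
\label{lem:frame}
Let $S\in\R^{q\times q}$ be symmetric, let $b:\R^q\to\R$ be bounded and measurable, and let $D := \diag(b(\xi_1),\ldots,b(\xi_m))$. Then
\[
	\Ex \|SV-VD\|^2 \ \le \ 4\int \|Sz-bz\|^2 \, d\pi .
\]
\end{Lemma}

To see the relevance of this bound, note that in Setting~0,
\[
	H(A,Q) \ = \ q\int \min_{b\in\R}\|Ax-bx\|^2\,\|x\|^{-2}\,Q(dx) .
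\]
So the directions $A$ of small curvature, in which FP is slow, are those for which the data points are approximate eigenvectors. By Lemma~\ref{lem:frame} the frame vectors inherit this property with the loss of a constant factor, however small the curvature is. This leads to the following global statement.

\begin{Theorem}
\label{thm:step}
In any of the three settings, let $\Sigma$ be positive definite, $r:=r(\Sigma)$, and let $B$ and $V$ be as above. There is a vector $a^*=a^*(V)$ such that
\[
	\|a^*\|_\infty \ \le \ \frac{r}{10(1+r)}
	\quad\text{and}\quad
	\Delta(\Sigma') + \Ex\ell(a^*,V,Q_B) \ \le \ \Bigl(1-\frac1{5(1+r)}\Bigr)\Delta(\Sigma) .
\]
\end{Theorem}

The vector $a^*$ involves the unknown $\Sigma_*$, but a single Newton step does almost as well. Let $\BB := [-1/10,1/10]^m$, and let $\hat a$ minimize
\[
	T(a) \ := \ g^\top a + a^\top\tilde Ha/2
	\quad\text{over} \ a\in\BB .
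\]

\begin{Lemma}
\label{lem:newton}
The following statements hold for all tight frames $V \in \R^{q\times m}$.

\noindent
{\rm (a)} Under \eqref{eq:S}, $\ell(\hat a)\le(4/5)\min_{a\in\BB}\ell(a)$ for every nonsingular $B$.

\noindent
{\rm (b)} In Settings~0 and~1, for each $\gamma\in(0,1)$ there is an $\eta=\eta(\gamma,\rho,Q)>0$ such that $\ell(\hat a)\le\gamma\min_{\|a\|_\infty\le\eta}\ell(a)$ whenever $\Delta(BB^\top)\le\eta$.
\end{Lemma}

\section{Algorithms}
\label{sec:algorithms}

\subsection{Fixed-point and partial Newton algorithms}

Algorithm~FP iterates $\Sigma\mapsto\Sigma'$. At $\Sigma=BB^\top$, Algorithm~PN takes for $V$ an orthonormal eigenbasis of $\Psi(Q_B)$ and computes the unconstrained minimizer $a$ of $T$, with $1_q^\top a=0$ in Setting~0. It moves to $B\Gamma(a)B^\top$ if $\ell(a)\le g^\top a/4$, and to $\Sigma'$ otherwise. For a starting point $\Sigma_0$ define
\[
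	R \ := \ \sup\{r(\Sigma) : \Delta(\Sigma)\le\Delta(\Sigma_0)\} .
\]
In Settings~0 and~1 this number is finite, and it tends to $0$ as $\Sigma_0\to\Sigma_*$. Both algorithms can be slow even if $R$ is small.

\begin{Lemma}
\label{lem:slow}
For every $k\ge1$ there are a four-point distribution $Q$ on $\R^2$ in Setting~0 and a starting point $\Sigma_0$ with $R\le1$ such that both FP and PN yield $\Delta(\Sigma_k)\ge0.99\,\Delta(\Sigma_0)>0$.
\end{Lemma}

\subsection{A randomized partial Newton procedure}

\paragraph{Algorithm RPN.}
Start from any $\Sigma_0\in\MM$. Given $\Sigma_k$, perform a fixed-point step and write $\Sigma_k'=BB^\top$. Draw a new frame $V$ as in \eqref{eq:frame}, and compute $\hat a$ for $\ell=\ell(\cdot,V,Q_B)$. Put $a_k:=\hat a$ if $\ell(\hat a)\le0$, and $a_k:=0$ otherwise. The next iterate is
\[
	\Sigma_{k+1} \ := \ B\,\Gamma(a_k)B^\top ,
\]
rescaled to determinant one in Setting~0.

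\begin{Theorem}
\label{thm:main}
Let $(\Sigma_k)_k$ be generated by Algorithm~RPN from an arbitrary starting point.

\noindent
{\rm (a)} In Settings~0 and~1, $\Delta(\Sigma_k)$ is nonincreasing and $\Sigma_k\to\Sigma_*$, whichever frames are drawn. Moreover, $\limsup_k(\Ex\Delta(\Sigma_k))^{1/k}\le4/5$, and almost surely
\[
	\limsup_{k\to\infty}\Delta(\Sigma_k)^{1/k} \ \le \ \frac45 , \qquad
	\limsup_{k\to\infty}\|\Sigma_k-\Sigma_*\|^{1/k} \ \le \ \frac2{\sqrt5} .
\]
{\rm (b)} In all three settings, \eqref{eq:S} implies that
\[
	\Ex\Delta(\Sigma_k) \ \le \ \Bigl(1-\frac1{7(1+R)}\Bigr)^k\Delta(\Sigma_0)
	\quad\text{for all} \ k\ge0 .
\]
If $a_k$ is chosen instead as a minimizer of $\ell$ over $\BB$, this bound holds without \eqref{eq:S} and with $5$ in place of $7$.
\end{Theorem}

The proof uses only that $\ell(a_k)\le\min(\ell(\hat a),0)$. So one may also try a longer step, such as the unconstrained Newton step, and keep it when it gives a smaller value of $\ell$.

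\subsection{Pseudo-code}

Table~\ref{tab:RPN} spells out one iteration for $Q=\sum_{i=1}^np_i\delta_{x_i}$. Statements with a free index $i$ are executed for $i=1,\ldots,n$.

\begin{table}[ht]
\[
\begin{array}{|l|}
\hline
\Sigma \leftarrow \mathbf{StepRPN}(\Sigma)\\[1ex]
u_i \leftarrow p_i\,\rho'(x_i^\top\Sigma^{-1}x_i^{})\\
B \leftarrow \mathrm{Cholesky}\bigl(\sum_i u_i^{}x_i^{}x_i^\top\bigr), \quad
	y_i \leftarrow B^{-1}x_i, \quad e_i \leftarrow y_i\\
\mathbf{for} \ j=1,\ldots,q\\
\qquad \text{draw} \ i(j) \ \text{with probabilities proportional to} \ u_i\|e_i\|^2\\
\qquad f \leftarrow e_{i(j)}/\|e_{i(j)}\|, \quad e_i \leftarrow e_i-(f^\top e_i)f\\
\mathbf{for} \ j=q+1,\ldots,2q-1\\
\qquad \text{draw} \ i(j) \ \text{with probabilities proportional to} \ u_i\|y_i\|^2\\
Z \leftarrow \bigl[\,y_{i(j)}/\|y_{i(j)}\|\,\bigr]_j, \quad
	V \leftarrow (ZZ^\top)^{-1/2}Z\\
\phi \leftarrow \sum_i p_i\,\rho'(\|y_i\|^2)\,s(y_i), \quad
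	g \leftarrow (\|v_j\|^2)_j-\phi\\
\tilde H \leftarrow \diag(\phi)+\sum_i p_i\,\rho''(\|y_i\|^2)\,s(y_i)s(y_i)^\top\\
a \leftarrow \argmin_{a\in\BB}\,(g^\top a+a^\top\tilde Ha/2)\\
\mathbf{if} \ \ell(a)>0 \ \mathbf{then} \ a \leftarrow 0\\[1ex]
\mathbf{return} \ B\,\Gamma(a)B^\top \ \ (\text{rescaled in Setting~0})\\
\hline
\end{array}
\]
\caption{One iteration of Algorithm~RPN.}
\label{tab:RPN}
\end{table}

\section{Computation costs and comparisons}
\label{sec:costs}

Our comparisons are theoretical; we report no numerical experiments. We count operations in exact real arithmetic, with unit cost for scalar functions and uniform random numbers. Let $\omega\in(2,3]$ be such that $q\times q$ matrices can be multiplied in $O(q^\omega)$ operations. The one inverse square root per iteration is charged like one such product.

\begin{Lemma}
\label{lem:cost}
If $Q$ has $n$ support points, an iteration of Algorithm~RPN takes $O(nq^2)$ operations.
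\end{Lemma}

A slight regularization replaces $R$ with a quantity that depends only on the solution.

\begin{Corollary}
\label{cor:cost}
Let $\rho=\rho_{\nu,q}$ with $\nu\ge0$, and let $Q$ have $n$ support points $x_i$. Suppose that, for a given $\kappa\ge1$, some minimizer $\Sigma_*$ of $L(\cdot,Q)$ satisfies
\[
	q/\kappa \ \le \ x_i^\top\Sigma_*^{-1}x_i^{} \ \le \ q\kappa
	\quad\text{for all} \ i .
\]
For $\varepsilon,\beta\in(0,1)$ put
\[
	N \ := \ \log\Bigl(\frac{q\kappa}{\varepsilon}\Bigr)
		\log\Bigl(\frac{q(1+\log\kappa)}{\varepsilon\beta}\Bigr) .
\]
With $O(nq^2N)$ operations one can compute a matrix $\Sigma$ such that $\Delta(\Sigma)\le\varepsilon$ with probability at least $1-\beta$. The same can be done with $O(nq^{\omega-1}(\log q)^2N)$ expected operations.
\end{Corollary}

\paragraph{Comparison for Forster transforms.}
Given vectors $y_1,\ldots,y_n\in\R^q$ and weights $c_i>0$ with sum $q$, a matrix $C$ is a Forster transform with accuracy $\delta\in(0,1)$ if
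\[
	e^{-\delta}I_q \ \preceq \ \sum_{i=1}^n c_i\,\frac{(Cy_i)(Cy_i)^\top}{\|Cy_i\|^2}
	\ \preceq \ e^\delta I_q .
\]
Jambulapati et al.~\cite[Theorem~1]{JLT} assume that Barthe's~\cite{Barthe} functional $t \mapsto \log\det(\sum_ie^{t_i}y_i^{}y_i^\top)-\sum_ic_it_i$ has a minimizer $t^*$ with $\|t^*\|_\infty\le\log\kappa$. With failure probability $\beta$, they find $C$ in time
\[
	O\Bigl(nq^{\omega-1}\log(\kappa)
		\Bigl(\frac{n\log\kappa}{\beta\delta\min_ic_i}\Bigr)^{o(1)}\Bigr) .
\]
Their variant with polylogarithmic overhead has $n^2q^{\omega-2}$ in place of $nq^{\omega-1}$.

Take $\nu=0$ and $Q=\sum_i(c_i/q)\delta_{x_i}$ with $x_i=(q/c_i)^{1/2}y_i$. Stationarity of $t^*$ shows that $\Sigma_*=\sum_ie^{t_i^*}y_i^{}y_i^\top$ satisfies $x_i^\top\Sigma_*^{-1}x_i^{}=qe^{-t_i^*}$. Thus $\Sigma_*$ is a fixed point, hence a minimizer by geodesic convexity, and Corollary~\ref{cor:cost} applies with the same $\kappa$. By \eqref{eq:descent}, $\Delta(\Sigma)\le\delta^2/3$ forces the eigenvalues of $\Psi(Q_{\Sigma^{1/2}})$ into $[e^{-\delta},e^\delta]$, so $C=\Sigma^{-1/2}$ has accuracy $\delta$. With $\varepsilon=\delta^2/3$ we therefore replace the subpolynomial overhead with logarithms. Our bound is linear in $n$ and does not involve $\min_ic_i$. As in \cite{JLT}, a factor $\log\kappa$ remains.

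\section{Proofs}
\label{sec:proofs}

In Settings~0 and~1 the function $\psi$ is bounded and $0\le s\psi'(s)\le\psi(s)$, while in Setting~2 all integrals are finite sums. This justifies the differentiations under the integral sign below.

\begin{proof}[\bf Proof of Lemma~\ref{lem:surrogate}]
We recall the argument for an inequality of Ball~\cite{Ball}. By the Cauchy--Binet formula,
\[
	\det\Gamma(a)^{-1} \ = \ \sum_{|J|=q}\det(V_J)^2\exp\Bigl(-\sum_{j\in J}a_j\Bigr) ,
\]
where $V_J$ consists of the columns with index in $J$. Evaluating and differentiating at $a=0$ gives $\sum_J\det(V_J)^2=1$ and $\sum_{J\ni j}\det(V_J)^2=\|v_j\|^2$. Jensen's inequality now yields $\log\det\Gamma(a)\le\sum_j\|v_j\|^2a_j$, that is, $L(\Gamma(a),Q_B)\le\ell(a)$.

Let $\varphi(t):=\rho(e^t)$, so $0\le\varphi''\le\varphi'$, and let $t_a(x):=\log\sum_je^{-a_j}s_j(x)$. Write $E_a$ and $\Var_a$ for mean and variance on $\{1,\ldots,m\}$ under the probabilities $e^{-a_j-t_a(x)}s_j(x)$. For a fixed $b\in\R^m$ define
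\begin{equation}
\label{eq:J}
	J(a,a') \ := \ \int\bigl[\varphi'(t_{a'})\Var_a(b)+\varphi''(t_{a'})(E_ab)^2\bigr]\,dQ_B .
\end{equation}
The second derivative of $\ell$ at $a$ in direction $b$ equals $J(a,a)\ge0$, so $\ell$ is convex. The formulas for $g$ and $\tilde H$ follow by direct differentiation. The off-diagonal entries are nonpositive because $\rho''\le0$. Since $1_m^\top s(x)=\|x\|^2$, we have $\tilde H1_m=\int\psi'(\|x\|^2)s(x)\,Q_B(dx)\ge0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:frame}]
Let $M:=ZZ^\top$, which is almost surely nonsingular. We first show that
\begin{equation}
\label{eq:polar}
	\|SV-VD\|^2 \ \le \ 2\,\|M^{-1/2}(SZ-ZD)\|^2 ,
\end{equation}
by a computation familiar from perturbation bounds for the polar factor \cite{Li}. After orthogonal changes of coordinates in $\R^q$ and $\R^m$ we have $Z=[\diag(\sigma),0]$ with $\sigma_i>0$ and $V=[I_q,0]$, while $S$ and $D$ remain symmetric. The last $m-q$ columns of the two matrices in \eqref{eq:polar} coincide. For $i,j\le q$ their entries are $S_{ij}-D_{ij}$ and $Y_{ij}:=S_{ij}\sigma_j/\sigma_i-D_{ij}$, respectively, and
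\[
	S_{ij}-D_{ij} \ = \ \frac{\sigma_iY_{ij}+\sigma_jY_{ji}}{\sigma_i+\sigma_j} .
\]
Hence $(S_{ij}-D_{ij})^2\le Y_{ij}^2+Y_{ji}^2$, and summing gives \eqref{eq:polar}.

Write $z_j:=z(\xi_j)$, $e_j:=Sz_j-b(\xi_j)z_j$ and $(m)_k:=m!/(m-k)!$. The squared norm on the right of \eqref{eq:polar} equals $\sum_je_j^\top M^{-1}e_j^{}$, a symmetric function of $\xi_1,\ldots,\xi_m$. The density of the sample with respect to $\pi^{\otimes m}$ is $\det([z_1,\ldots,z_q])^2/q!$. By the Cauchy--Binet formula, its average over all permutations is $\det(M)/(m)_q$. Let $\Ex_0$ denote expectation under $\pi^{\otimes m}$. The adjugate $\adj(M)$ is positive semidefinite, and it equals $\det(M)M^{-1}$ if $M$ is nonsingular. Thus
\begin{equation}
\label{eq:adj}
	\Ex\sum_{j=1}^m e_j^\top M^{-1}e_j^{}
	\ \le \ \frac m{(m)_q}\,\Ex_0\bigl[e_1^\top\adj(M)e_1^{}\bigr] .
\end{equation}

Fix $\xi_1$ with $e_1\ne0$, and let $\bar z_j$ be the projection of $z_j$ onto the $(q-1)$-dimensional space $e_1^\perp$. Then $e_1^\top\adj(M)e_1^{}=\|e_1\|^2\det(\sum_j\bar z_j^{}\bar z_j^\top)$, the determinant being taken on $e_1^\perp$. Under $\Ex_0$ the vectors $\bar z_2,\ldots,\bar z_m$ are independent with identity second moment matrix. Expand the determinant into the squared volumes spanned by $q-1$ of the vectors, and write each volume as a product of heights. The expected squared volume is $(q-1)!$ if $\bar z_1$ is not among the vectors, and $(q-2)!\,\|\bar z_1\|^2$ if it is. Since $\|\bar z_1\|^2\le q$,
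\begin{align*}
	\Ex_0\bigl[e_1^\top\adj(M)e_1^{}\bigm|\xi_1\bigr] \
	&\le \ \|e_1\|^2\bigl((m-1)_{q-1}+q\,(m-1)_{q-2}\bigr) \\
	&= \ \|e_1\|^2\,(m+1)\,(m-1)_{q-2} .
\end{align*}
As $(m)_q=m\,(m-1)_{q-2}\,(m-q+1)$, the right side of \eqref{eq:adj} is at most
\[
	\frac{m+1}{m-q+1}\,\Ex_0\|e_1\|^2 \ = \ 2\int\|Sz-bz\|^2\,d\pi .
\]
Together with \eqref{eq:polar} this proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:step}]
By \eqref{eq:equiv} we may pass from $Q$ to $Q_B$ and assume that $B=\Sigma'=I_q$. Let $\Sigma_*$ be the minimizer used in the definition of $r$. Put $w:=w_\Sigma$ and $h:=\log(w_{\Sigma_*}/w)$, so $|h|\le r/2$. We interpolate the weights: for $t\in[0,1]$ let
\[
	w_t \ := \ we^{th}, \qquad
	S_t \ := \ \int w_t\,xx^\top dQ, \qquad
	f(t) \ := \ \log\det S_t .
\]
Then $S_0=I_q$, $S_1=\Sigma_*$ and $e^{-rt/2}I_q\preceq S_t\preceq e^{rt/2}I_q$.

\emph{Step 1: A convex function of the weights.}
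For $u$ in the range of $\rho'$ let $\chi(u):=\sup_{s>0}(\rho(s)-us)$. By concavity, $\chi(\rho'(s))=\rho(s)-\psi(s)$. If $\tau_i=\log\rho'(s_i)$ for $i=0,1$, then
\[
	\chi(e^{\tau_1})-\chi(e^{\tau_0})
	\ = \ -\int_{s_0}^{s_1}\psi(s)\,(\log\rho')'(s)\,ds
	\ \ge \ -\psi(s_0)(\tau_1-\tau_0) ,
\]
because $\psi$ is nondecreasing and $(\log\rho')'\le0$. So $\tau\mapsto\chi(e^\tau)$ has a supporting line at every point and is convex. Consequently
\[
	\Phi(t) \ := \ \int\bigl[\chi(w_t(x))-\rho(x^\top x)\bigr]\,Q(dx)
\]
is convex on $[0,1]$. It is finite, since $w_t(x)=\rho'(s)$ for some $s$ between $x^\top\Sigma^{-1}x$ and $x^\top\Sigma_*^{-1}x$, which makes the integrand bounded. By the definition of $\chi$, every positive definite $\Gamma$ satisfies
\begin{equation}
\label{eq:major}
	\int\bigl[\rho(x^\top\Gamma^{-1}x)-\rho(x^\top x)\bigr]\,Q(dx)
	\ \le \ \Phi(t)+\tr(\Gamma^{-1}S_t) ,
\end{equation}
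with equality if $w_\Gamma=w_t$. Let $F:=\Phi+q+f$; in Setting~0 this is essentially Barthe's functional along a line. The equality cases $(\Gamma,t)=(\Sigma,0)$ and $(\Sigma_*,1)$, together with $\tr(\Sigma^{-1})+\log\det\Sigma\ge q$, show that
\begin{equation}
\label{eq:ends}
	F(0) \ \le \ L(\Sigma,Q), \qquad F(1) \ = \ L(\Sigma_*,Q) .
\end{equation}

\emph{Step 2: The gain from curvature.}
For a bounded function $b$ let
\[
	K(b) \ := \ \min_{C\in\R^{q\times q}}\int\|Cx-b(x)x\|^2\,w(x)\,Q(dx) .
\]
Since $\int w\,xx^\top dQ=I_q$, the minimum is attained at $C=\int bw\,xx^\top dQ$. Expanding the squares gives
\[
	K(b) \ = \ \frac12\iint(b(x)-b(y))^2(x^\top y)^2\,w(x)w(y)\,Q(dx)Q(dy) .
\]
With $K:=K(h)$, the mean value theorem therefore implies that
\begin{equation}
\label{eq:K}
	K(e^{th}) \ \le \ t^2e^{rt}K .
\end{equation}
Next let $C_t:=\dot S_tS_t^{-1}$, where dots denote derivatives in $t$. Then
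\begin{align*}
	f''(t) \
	&= \ \tr\bigl(S_t^{-1}(\ddot S_t-\dot S_tS_t^{-1}\dot S_t)\bigr) \\
	&= \ \int(C_tx-hx)^\top S_t^{-1}(C_tx-hx)\,w_t\,dQ
	\ \ge \ e^{-rt}K ,
\end{align*}
because $S_t^{-1}\succeq e^{-rt/2}I_q$ and $w_t\ge e^{-rt/2}w$. (A stability bound of this type for Barthe's functional is proved in \cite{JLT}.) For $\theta\in[0,1]$, Taylor's formula gives
\[
	(1-\theta)f(0)+\theta f(1)-f(\theta)
	\ = \ \int_0^1\bigl[\theta(1-t)-(\theta-t)^+\bigr]f''(t)\,dt ,
\]
and the bracket is nonnegative. Insert the lower bound for $f''$ and use $(1-t)^r\le e^{-rt}\le1$. This shows that the integral is at least $K(\theta/(r+2)-\theta^2/2)$. By convexity of $\Phi$ and \eqref{eq:ends},
\begin{equation}
\label{eq:gain}
	F(\theta)-L(\Sigma_*,Q)
	\ \le \ (1-\theta)\Delta(\Sigma)-K\Bigl(\frac\theta{r+2}-\frac{\theta^2}2\Bigr) .
\end{equation}

\emph{Step 3: The loss from restricting to the frame.}
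Let $\theta:=1/(5(1+r))$, $S:=S_\theta$, $u_j:=v_j/\|v_j\|$ and $\mu_j:=u_j^\top Su_j^{}$. We define
\[
	a_j^* \ := \ \log\mu_j .
\]
Then $\|a^*\|_\infty\le\theta r/2$, as claimed. Moreover, $\tr(\Gamma(a^*)^{-1}S)=\sum_j\|v_j\|^2=q$ and $f(\theta)=\sum_jv_j^\top\log(S)v_j^{}$. Thus \eqref{eq:major} implies that
\[
	\ell(a^*) \ \le \ F(\theta)+\sum_{j=1}^m\|v_j\|^2\bigl(\log\mu_j-u_j^\top\log(S)u_j^{}\bigr) .
\]
For $\lambda,\mu\ge e^{-\theta r/2}$ we have $\log\lambda\ge\log\mu+(\lambda-\mu)/\mu-e^{\theta r}(\lambda-\mu)^2/2$. Applied to the eigenvalues of $S$ with $\mu=\mu_j$, this yields
\[
	\log\mu_j-u_j^\top\log(S)u_j^{}
	\ \le \ \frac{e^{\theta r}}2\|Su_j-\mu_ju_j\|^2
	\ = \ \frac{e^{\theta r}}2\min_{d\in\R}\|Su_j-du_j\|^2 .
\]
Hence $\ell(a^*)\le F(\theta)+e^{\theta r}\|SV-VD\|^2/2$ for every diagonal matrix $D$. Now apply Lemma~\ref{lem:frame} with $b=e^{\theta h}$. Since $S=\int bw\,xx^\top dQ$, the integral in that lemma equals $K(b)$, and \eqref{eq:K} gives
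\begin{equation}
\label{eq:loss}
	\Ex\ell(a^*) \ \le \ F(\theta)+2\theta^2e^{2\theta r}K .
\end{equation}

\emph{Step 4: Conclusion.}
With $y:=r/(1+r)=5\theta r$,
\[
	\frac1{r+2} \ = \ \frac{5\theta/2}{1-y/2}
	\ \ge \ \frac{5\theta}2\,e^{y/2}
	\ \ge \ \frac\theta2+2\theta e^{2\theta r} .
\]
So the terms involving $K$ in \eqref{eq:gain} and \eqref{eq:loss} have a nonpositive sum. Because $L(I_q,Q)=0$, we have $\Delta(\Sigma')=-L(\Sigma_*,Q)$, and hence $\Delta(\Sigma')+\Ex\ell(a^*)\le(1-\theta)\Delta(\Sigma)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:newton}]
Suppose that, for constants $0<c_-\le1\le c_+<2$, the inequalities
\begin{equation}
\label{eq:sandwich}
	c_-\,a^\top\tilde Ha/2 \ \le \ \ell(a)-g^\top a \ \le \ c_+\,a^\top\tilde Ha/2
\end{equation}
hold at $\hat a$ and at some $a\in\BB$. Since $t=1$ minimizes $T(t\hat a)$ over $[0,1]$, we have $g^\top\hat a+\hat a^\top\tilde H\hat a\le0$, that is, $\hat a^\top\tilde H\hat a/2\le-T(\hat a)$. Consequently
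\begin{equation}
\label{eq:chain}
	\ell(\hat a) \ \le \ (2-c_+)\,T(\hat a)
	\quad\text{and}\quad
	T(\hat a) \ \le \ T(c_-a) \ \le \ c_-\,\ell(a) .
\end{equation}

To verify \eqref{eq:sandwich} we use \eqref{eq:J}. Let $\alpha:=\|a\|_\infty$. Then $|t_a-t_0|\le\alpha$, and the probabilities defining $E_a$ and $E_0$ differ by factors in $[e^{-2\alpha},e^{2\alpha}]$. The integrand of $J(a,0)$ equals
\[
	(\varphi'-\varphi'')(t_0)\min_{d\in\R}E_a\bigl[(b-d)^2\bigr]+\varphi''(t_0)\,E_a[b^2] ,
\]
and both coefficients are nonnegative. Hence
\begin{equation}
\label{eq:J0}
	e^{-2\alpha}J(0,0) \ \le \ J(a,0) \ \le \ e^{2\alpha}J(0,0) .
\end{equation}

(a) Shifting the argument by at most $\alpha$ changes $\varphi'$ and $\varphi''$ by factors in $[e^{-\alpha},e^\alpha]$. This follows from $0\le\varphi''\le\varphi'$ and from \eqref{eq:S}, respectively. Therefore
\begin{equation}
\label{eq:J3}
	e^{-3\alpha}J(0,0) \ \le \ J(a,a) \ \le \ e^{3\alpha}J(0,0) .
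\end{equation}
The integrals $2\int_0^1(1-t)e^{\pm0.3t}\,dt$ equal $1.107\ldots$ and $0.907\ldots$, so \eqref{eq:sandwich} holds on $\BB$ with $c_+=1.11$ and $c_-=0.9$. The claim follows from \eqref{eq:chain}, because $0.89\cdot0.9>4/5$ and $\min_\BB\ell\le0$.

(b) Let $\Delta(BB^\top)\le1$, and write $\Psi=\Psi(Q_B)$, $G=G(Q_B)$. By compactness there is a $c=c(\rho,Q)>0$ such that $\Psi\succeq cI_q$ and $H(A,Q_B)\ge c\|A\|^2$ on $\WW$. For $b\in\R^m$ let $A_b:=V\diag(b)V^\top$, so $g^\top b=\langle G,A_b\rangle$. The matrix
\[
	P_b \ := \ \sum_jb_j^2v_j^{}v_j^\top-A_b^2 \ = \ V\diag(b)(I_m-V^\top V)\diag(b)V^\top
\]
is positive semidefinite. If $A_b\in\WW$, then
\begin{equation}
\label{eq:coercive}
	b^\top\tilde Hb \ = \ H(A_b,Q_B)+\langle\Psi,P_b\rangle
	\ \ge \ c\bigl(\|A_b\|^2+\tr P_b\bigr) \ = \ c\sum_j\|v_j\|^2b_j^2 .
\end{equation}

We first show that the Newton step is short. Let $t:=0$ in Setting~1 and $t:=\sum_j\|v_j\|^2\hat a_j/q$ in Setting~0, and put $\hat b:=\hat a-t1_m$. Then $|t|\le1/10$ and $A_{\hat b}\in\WW$. In Setting~0, adding a multiple of $1_m$ to the argument changes neither $\ell$ nor $T$ nor any term of \eqref{eq:sandwich}. From $T(\hat b)\le0$ and \eqref{eq:coercive} we get $\|A_{\hat b}\|\le2\|G\|/c$. Furthermore,
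\[
	\partial_jT(\hat a) \ = \ \phi_j\hat b_j+v_j^\top Gv_j^{}
		+\int\rho''(\|x\|^2)\,s_j(x)\,x^\top A_{\hat b}x\,Q_B(dx) .
\]
Since $\phi_j\ge c\|v_j\|^2$ and $s|\rho''(s)|\le\rho'(s)$, the last two terms together are at most $3\phi_j\|G\|/c$ in modulus. If $\hat b_j>0$, then $\hat a_j>-1/10$, so $\partial_jT(\hat a)\le0$. Likewise $\hat b_j<0$ implies $\partial_jT(\hat a)\ge0$. Hence
\begin{equation}
\label{eq:short}
	\|\hat b\|_\infty \ \le \ 3\|G\|/c ,
\end{equation}
and this tends to $0$ with $\Delta(BB^\top)$.

Next we show that $J(a,a)=(1+o(1))J(0,0)$ as $\alpha\to0$ and $\Delta(BB^\top)\to0$, uniformly in $V$ and $b$. In Setting~0 this follows from \eqref{eq:J3}. In Setting~1, the inequality $s_j(x)\le\|v_j\|^2\|x\|^2$ and \eqref{eq:coercive} give $E_a[b^2]\le e^{2\alpha}J(0,0)/c$. Thus
\[
	|J(a,a)-J(a,0)| \ \le \ \frac{e^{2\alpha}J(0,0)}c
		\int\max_{i=1,2}\bigl|\varphi^{(i)}(t_a)-\varphi^{(i)}(t_0)\bigr|\,dQ_B .
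\]
Both $t_a(B^{-1}x)$ and $t_0(B^{-1}x)$ tend to $\log(x^\top\Sigma_*^{-1}x)$, uniformly in $x$ and $V$. As $\varphi'$ and $\varphi''$ are bounded and continuous, the integral tends to $0$ uniformly in $V$ by dominated convergence. With \eqref{eq:J0} this proves the assertion.

Now choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2\ge\gamma$. By the last paragraph and \eqref{eq:short}, there is an $\eta\in(0,1/10]$ such that $\Delta(BB^\top)\le\eta$ implies \eqref{eq:sandwich} with $c_\pm=1\pm\varepsilon$, both at $\hat a$ and at all $a$ with $\|a\|_\infty\le\eta$. Then \eqref{eq:chain} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:slow}]
Let $Q$ be uniform on the four unit vectors with polar angles $\pm\alpha$ and $\pi/2\pm\alpha$, where $0<\alpha<\pi/8$. Setting~0 applies, and $\Psi(Q)=I_2$, so $\Sigma_*=I_2$. In the orthonormal basis
\[
	A_1 \ = \ \frac1{\sqrt2}\begin{bmatrix}1&0\\0&-1\end{bmatrix}, \qquad
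	A_2 \ = \ \frac1{\sqrt2}\begin{bmatrix}0&1\\1&0\end{bmatrix}
\]
of $\WW$, the form $H(\cdot,Q)$ corresponds to the operator $\mathcal H=\diag(\lambda,1-\lambda)$ with $\lambda=\sin^2(2\alpha)<1/2$.

Suppose that $\Sigma$ is a multiple of $\exp(\varepsilon A+o(\varepsilon))$, where $A\in\WW\setminus\{0\}$ and $\varepsilon\to0$. Then $\Delta(\Sigma)=\varepsilon^2\langle A,\mathcal HA\rangle/2+o(\varepsilon^2)$, and differentiating $\Psi$ gives $G(Q_{\Sigma^{1/2}})=\varepsilon\mathcal HA+o(\varepsilon)$. Hence a step of FP replaces $A$ with $A-\mathcal HA$. For $q=2$, the traceless matrices that are diagonal in an eigenbasis of $\Psi$ are the multiples of $G$. So PN takes the Newton step along $G$, which is accepted for small $\varepsilon$ by \eqref{eq:J3}. It replaces $A$ with
\[
	A-t\,\mathcal HA, \qquad t \ = \ \|\mathcal HA\|^2/\langle\mathcal HA,\mathcal H^2A\rangle .
\]
If $\mathcal HA$ is a multiple of $A_1\pm A_2$, then $t=2$. The two coordinates of $A$ are then multiplied by $1-2\lambda$ and $-(1-2\lambda)$, so this property persists.

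Now start from $\Sigma_0=\exp(\varepsilon A)$ with $A=A_1/\lambda+A_2/(1-\lambda)$. As $\varepsilon\to0$, we have $R\to0$, and $\Delta(\Sigma_k)/\Delta(\Sigma_0)$ converges. The limit equals $(1-2\lambda)^{2k}$ for PN and is at least $(1-\lambda)^{2k+1}$ for FP. It remains to choose first $\alpha$ and then $\varepsilon$ small enough.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By \eqref{eq:equiv}, Lemma~\ref{lem:surrogate} and \eqref{eq:descent},
\[
	\Delta(\Sigma_{k+1}) \ \le \ \Delta(\Sigma_k')+\ell(a_k) \ \le \ \Delta(\Sigma_k') \ \le \ \Delta(\Sigma_k) .
\]
In particular $r(\Sigma_k)\le R$ for all $k$. Let $a^*$ be the vector from Theorem~\ref{thm:step} for $\Sigma=\Sigma_k$. Suppose that $\ell(a_k)\le\gamma\,\ell(a^*)$ for every frame, where $\gamma\in(0,1]$. Then
\[
	\Delta(\Sigma_{k+1}) \ \le \ (1-\gamma)\Delta(\Sigma_k)+\gamma\bigl(\Delta(\Sigma_k')+\ell(a^*)\bigr) ,
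\]
and Theorem~\ref{thm:step} yields
\begin{equation}
\label{eq:contraction}
	\Ex\bigl[\Delta(\Sigma_{k+1})\bigm|\Sigma_0,\ldots,\Sigma_k\bigr]
	\ \le \ \Bigl(1-\frac\gamma{5(1+r(\Sigma_k))}\Bigr)\Delta(\Sigma_k) .
\end{equation}
Since $a^*\in\BB$, we may take $\gamma=4/5$ under \eqref{eq:S}, by Lemma~\ref{lem:newton}(a). For exact minimization we may take $\gamma=1$. This proves part~(b).

For part~(a), fix $\eta>0$. On the compact set $\{\Sigma\in\MM:\eta\le\Delta(\Sigma)\le\Delta(\Sigma_0)\}$, the middle term of \eqref{eq:descent} is continuous and positive, hence bounded away from zero. So there is a nonrandom $k_0(\eta)$ such that $\Delta(\Sigma_k)\le\eta$ for all $k\ge k_0(\eta)$. By compactness and uniqueness, $\Sigma_k\to\Sigma_*$ and $r(\Sigma_k)\to0$, uniformly over all sequences of frames.

Now fix $\gamma<1$. Because $\|a^*\|_\infty\le r(\Sigma_k)/10$, Lemma~\ref{lem:newton}(b) shows that \eqref{eq:contraction} holds from a nonrandom index on. Therefore $\limsup_k(\Ex\Delta(\Sigma_k))^{1/k}\le1-\gamma/5$, and we let $\gamma\uparrow1$. For each $\zeta>4/5$, Markov's inequality shows that the probabilities of the events $\{\Delta(\Sigma_k)>\zeta^k\}$ are summable. The Borel--Cantelli lemma gives the almost sure bound for $\Delta(\Sigma_k)$. Finally, \eqref{eq:taylor} with $B=\Sigma_*^{1/2}$ implies that $\|\Sigma_k-\Sigma_*\|^2=O(\Delta(\Sigma_k))$.
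\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cost}]
Note that $n\ge q$. Each pass through either loop in Table~\ref{tab:RPN} takes $O(nq)$ operations. Every other line, except for the computation of $\hat a$, clearly takes $O(nq^2)$. The vector $\hat a$ can be found in $O(m^3)$ operations by parametric pivoting (see Pang and Han~\cite{PH}), which works here as follows.

In Settings~1 and~2 the row sums of $\tilde H$ are positive, so $\tilde H$ is positive definite. In Setting~0 its kernel is spanned by $1_m$, by \eqref{eq:coercive} with $c$ depending on $B$, so all proper principal submatrices are positive definite. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

We follow a minimizer of $T(a)+\lambda1_m^\top a$ over $\BB$ as $\lambda$ decreases to $0$. For large $\lambda$ all coordinates are at the lower bound. Let $I$ be the set of currently free coordinates, whose partial derivatives are kept at zero. In Setting~0 the partial derivatives have sum $m\lambda>0$, so $I$ is a proper subset. As $\lambda$ decreases, $a_I$ moves with velocity $(\tilde H_{II})^{-1}1_{|I|}\ge0$, and all other partial derivatives decrease. A coordinate leaves the lower bound when its partial derivative reaches zero. Once it reaches the upper bound, it stays there. Thus $I$ changes at most $2m$ times, and each change requires an update of $(\tilde H_{II})^{-1}$ at cost $O(m^2)$.
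\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:cost}]
The points $x_i$ span $\R^q$, for otherwise $L(\cdot,Q)$ would be unbounded below. Let $\eta:=\varepsilon/(4q\kappa)$. We run Algorithm~RPN with
\[
	\tilde\rho(s) \ := \ \rho(s+\eta)+\eta s
	\quad\text{and}\quad
	\Sigma_0 \ := \ \int xx^\top Q(dx) .
\]
Put $\Lambda(\Sigma):=\int\rho(x^\top\Sigma^{-1}x)\,Q(dx)+\log\det\Sigma$, and define $\tilde\Lambda\ge\Lambda$ in the same way with $\tilde\rho$. Then
\[
	\tilde\Lambda(\Sigma) \ \ge \ \Lambda(\Sigma_*)+\eta\tr(\Sigma^{-1}\Sigma_0)
	\quad\text{and}\quad
	\tilde\Lambda(\Sigma) \ \ge \ \rho(\eta)+\log\det\Sigma .
\]
So $\tilde\Lambda$ has compact sublevel sets, and Setting~2 applies. Condition~\eqref{eq:S} holds, and $\eta\le\tilde\rho'\le\eta+q/\eta$ implies that $R\le2\log(1+q/\eta^2)$ for the modified problem. Write $\tilde\Delta:=\tilde\Lambda-\min\tilde\Lambda$.

Our assumption gives $1/\kappa\le\rho'(x_i^\top\Sigma_*^{-1}x_i^{})\le\kappa$. Hence $\tilde\Lambda(\Sigma_*)-\Lambda(\Sigma_*)\le\eta\kappa+\eta q\kappa\le\varepsilon/2$, and so $\Delta\le\tilde\Delta+\varepsilon/2$. Also $\Sigma_*=\Sigma_*'\succeq\Sigma_0/\kappa$ and $\int x^\top\Sigma_0^{-1}x\,Q(dx)=q$. By Jensen's inequality and $\psi(2q)\le2q$,
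\begin{align*}
	\tilde\Delta(\Sigma_0) \ \le \ \tilde\Lambda(\Sigma_0)-\Lambda(\Sigma_*) \
	&\le \ \rho(q+\eta)-\rho(q/\kappa)+\eta q+q\log\kappa \\
	&\le \ 2q\log(2\kappa)+q+q\log\kappa \ \le \ 3q(1+\log\kappa) .
\end{align*}
By Theorem~\ref{thm:main}(b), $\Ex\tilde\Delta(\Sigma_k)\le\varepsilon\beta/2$ for some $k=O(N)$. Markov's inequality and Lemma~\ref{lem:cost} now give the first bound.

For the second bound, all matrix products and factorizations in an iteration take $O(nq^{\omega-1})$ operations. It remains to speed up the first $q$ draws and the Newton step.

The draws are made by rejection sampling in rounds; see \cite{DWH,Poulson} for related samplers. Suppose that $d$ draws remain and that $\Pi$ is the current projection. Compute all vectors $\Pi z(x_i)$, and draw $d$ independent proposals with $\pi$-density $\|\Pi z\|^2/d$. Examine them in turn, and accept a proposal $x$ with probability $\|\Pi'z(x)\|^2/\|\Pi z(x)\|^2$, where $\Pi'$ is the projection updated by all acceptances so far. Each accepted point has the required conditional distribution. A proposal is accepted with probability $\mathrm{rank}(\Pi')/d$, so the expected number of draws remaining after the round is $d(1-1/d)^d\le d/e$. Thus $O(\log q)$ rounds suffice in expectation. The numbers $\|\Pi'z(x)\|^2$ are the pivots in Gaussian elimination on the Gram matrix of the projected proposals, with rejected indices deleted. Processing the first half recursively, forming a Schur complement and then processing the second half takes $O(d^\omega)$ operations. So a round costs $O(nq^{\omega-1})$.

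For the Newton step we use the $O(\log m)$-oracle of Cohen et al.~\cite{CMTV}. It applies to symmetric diagonally dominant matrices with nonpositive off-diagonal entries, such as $\tilde H$. In $m^2(\log m)^{O(1)}$ operations it returns, with probability at least $1/2$, a vector $a$ with
\[
	a/\tau \ \in \ \BB \quad\text{and}\quad T(a) \ \le \ \tfrac12\min_\BB T ,
	\quad\text{where} \ 1\le\tau=O(\log m) .
\]
Let $a_k$ minimize $T$ over $\BB\cap\{ta:t\ge0\}$. The first inequality in \eqref{eq:chain} remains valid for $a_k$, so $\ell(a_k)\le0.89\,T(a_k)\le0$. If the oracle succeeds, convexity gives $T(a_k)\le\min_\BB T/(2\tau)$. Given $V$, the expectation of $\ell(a_k)$ is therefore at most $\min_\BB\ell/(5\tau)$. Hence \eqref{eq:contraction} holds with $\gamma=1/(5\tau)$. Altogether $O(N\log q)$ iterations of expected cost $O(nq^{\omega-1}\log q)$ suffice.
\end{proof}

\end{document}
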